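\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ee}{{\rm e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}

\title{A Short Proof of the M\"{o}bius Transformation-Based Geofencing
Theorem for Unicycle Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that patrols a circle may have to stay inside a larger circular
geofence with a different center. Singh and Jain solved this problem for a
unicycle with constant positive speed by making the circles concentric with a
M\"{o}bius transformation. Their theorem assumes that the initial transformed
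error is smaller than the gap between the image circles. We give a short,
self-contained proof for the same controller and the same initial states. One
classical identity determines the images of both circles and of the regions
they bound. One quadratic function in the moving frame proves convergence. A
formula for the transformed error in terms of the actual error carries the
conclusion back to the robot. The two admissible transformations are treated
together, and neither a barrier Lyapunov function nor an invariance principle
is used. Under the same assumptions, the proof also shows that convergence is
exponential and that the barrier gain may be replaced by any smooth positive
gain.
\end{abstract}

\begin{IEEEkeywords}
Circular motion, geofencing, unicycle robot, M\"{o}bius transformation,
exponential convergence.
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

\IEEEPARstart{V}{ehicles} on patrol must often approach an orbit without
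crossing a prescribed boundary. For a constant-speed unicycle and a circular
orbit, a standard design steers the center of the vehicle's nominal turning
circle to the desired center; see Sepulchre, Paley and Leonard \cite{SPL}.
Jain and Ghose \cite{JG} used a barrier Lyapunov function (BLF) \cite{Tee} to
keep such a motion inside a concentric circle.

Singh and Jain \cite{SJ} removed the requirement of a common center. They map
the two circles to concentric ones by either of two M\"{o}bius
transformations, steer the image of the robot, and convert the resulting input
into a turn rate for the robot itself. Their main result is that this turn
rate achieves convergence and confinement whenever the initial transformed
error is smaller than the gap between the image circles
\cite[Theorems~4--6]{SJ}. It rests on three results about the transformation
\cite[Theorems~1--3]{SJ}, the first of which comes from \cite{Turyn}. The
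multi-agent sequel \cite{SJ2} quotes the first two of these and again uses
BLFs. We know of no earlier simplified proof of the main result.

\paragraph*{Summary of Contributions}
We prove the main result, and the geometry it needs, without using any result
of \cite{SJ}. The argument is shorter in four places.
\begin{enumerate}
\item \emph{Geometry.} In \cite{SJ}, the image of the geofence is found from
three test points, the regions are followed through several configurations,
and confinement is recovered by completing a square. Here all three are read
from the single identity \eqref{stewart}.
\item \emph{Turn rate.} One logarithmic derivative, \eqref{turn}, replaces the
trigonometric computation of \cite[Appendix~B]{SJ}.
\item \emph{Stability.} In the moving frame the error is a damped oscillator,
\eqref{osc}. A quadratic function then does the work of the BLF, the barrier
lemma of \cite{Tee} and LaSalle's principle, and gives an exponential rate.
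\item \emph{Return to the actual plane.} The identity \eqref{errors} between
the two errors yields convergence of the position and of the heading at once.
It also replaces the four-case study of the sense of rotation in
\cite[Appendix~A]{SJ}.
\end{enumerate}

Most of the tools are classical. Identity \eqref{stewart} is Stewart's
theorem, used to write two disjoint circles as circles of Apollonius for their
limiting points \cite{CG}. Formula \eqref{turn} is the usual rule for
curvature under a conformal map \cite{Needham}, and the heading relation
$\gamma=\theta+\arg f'(r)$ behind it appears in \cite{SJ2}. Moving-frame
errors are standard in circumnavigation; see, e.g., \cite{SSTBF}. Making an
energy strictly decreasing by adding a cross term is a textbook device
\cite{Khalil,MM}. Our contribution is the combination of these tools with
identity \eqref{errors}, which we have not seen elsewhere.

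\paragraph*{Paper Structure}
The geometry is settled in Section~\ref{sec_geometry}.
Section~\ref{sec_model} states the problem and transforms the model. The closed
loop is analyzed in the transformed plane in Section~\ref{sec_control} and in
the actual plane in Section~\ref{sec_actual}. Section~\ref{sec_end} comments
on the scope of the results.

\paragraph*{Preliminaries}
We write $z^\ast$ for the conjugate of $z\in\mathbb{C}$ and put
$\langle z_1,z_2\rangle=\Re(z_1^\ast z_2)$. Angles belong to
$\mathbb{S}^1=\mathbb{R}/2\pi\mathbb{Z}$. Beyond calculus, we use only that a
smooth vector field has unique local solutions, and that a solution which
stays in a compact subset of the domain exists for all $t\geq0$. Theorem
numbers in \cite{SJ} refer to the arXiv version.

\section{Circles and Regions Under the M\"{o}bius Transformation}
\label{sec_geometry}

Let $\cC:|z|=1$ and $\cC':|z-\lambda|=\mu$, where $\lambda\neq0$ is real and
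$\mu>0$. A similarity brings any two nonconcentric circles to this form. The
following result contains \cite[Theorems~1 and~2]{SJ}.

\begin{thm}[Images of circles and regions]\label{thm_map}
Suppose that $\cC$ and $\cC'$ are disjoint. Then
\begin{equation}\label{quad}
\lambda\alpha^2+(\lambda^2-\mu^2+1)\alpha+\lambda=0
\end{equation}
has real roots $\alpha_s,\alpha_\ell$ with $|\alpha_s|<1<|\alpha_\ell|$. Let
$\alpha$ be either root, let $\beta=1/\alpha$ be the other, and put
\[
f(z)=\frac{z+\alpha}{z+\beta},\quad
\nu=\frac{|\lambda+\alpha|}{\mu},\quad
\varepsilon=\sgn(1-\alpha^2).
\]
\begin{enumerate}
\item[(a)] The pole $-\beta$ lies on neither circle, and $f$ maps $\cC$ onto
$|w|=|\alpha|$ and $\cC'$ onto $|w|=\nu$.
\item[(b)] If one circle encloses the other, then $\sgn(1-\nu)=\varepsilon$
and, for $z\neq-\beta$,
\begin{equation}\label{signs}
\begin{aligned}
\sgn(|f(z)|-|\alpha|)&=\varepsilon\sgn(|z|-1),\\
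\sgn(|f(z)|-\nu)&=\varepsilon\sgn(|z-\lambda|-\mu).
\end{aligned}
\end{equation}
Thus interiors and exteriors are kept for $\alpha_s$ and exchanged for
$\alpha_\ell$. For both roots, the region between the circles is mapped onto
the annulus between their images.
\end{enumerate}
\end{thm}

\begin{proof}
The discriminant of \eqref{quad} is
$((1-\lambda)^2-\mu^2)((1+\lambda)^2-\mu^2)$. It is positive because the
points $\pm1$ of $\cC$ lie on the same side of $\cC'$. So the roots are real
and distinct, with product $1$.

Divided by $\alpha$, equation \eqref{quad} reads
$\mu^2=(\lambda+\alpha)(\lambda+\beta)$. Hence \emph{both} circles have the
form $|z-c|^2=ab$, with $a=c+\alpha$ and $b=c+\beta$. For $\cC$ we have $c=0$
and $a/b=\alpha^2$; for $\cC'$ we have $c=\lambda$ and $a/b=\nu^2$. Write
$z+\alpha=(z-c)+a$ and $z+\beta=(z-c)+b$ and expand. The terms linear in $z-c$
cancel, leaving
\begin{equation}\label{stewart}
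|z+\alpha|^2-\frac ab|z+\beta|^2
=\Bigl(1-\frac ab\Bigr)\bigl(|z-c|^2-ab\bigr),
\end{equation}
where $a/b\neq1$ since $\alpha\neq\beta$.

(a) The left side of \eqref{stewart} is positive at $z=-\beta$, so the pole is
off the circle. Any other $z$ is on the circle exactly when $|f(z)|^2=a/b$.
The whole image circle is attained, since $f$ is a bijection from
$\mathbb{C}\setminus\{-\beta\}$ to $\mathbb{C}\setminus\{1\}$.

(b) The numbers $1+\lambda\alpha$ and $1+\lambda\beta$ have product $\mu^2$
and sum $1+\mu^2-\lambda^2$. Nested circles satisfy $|\lambda|<|1-\mu|$, so
both numbers are positive. Therefore
$1-\nu^2=(1-\alpha^2)/(1+\lambda\alpha)$ has sign $\varepsilon$, and
\eqref{signs} follows by taking signs in \eqref{stewart}. Lying between two
nested circles means that the two signs are opposite, which gives the last
assertion. The exceptional points $z=-\beta$ and $w=1$ do not lie between the
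circles, since both signs equal $\varepsilon$ there.
\end{proof}

\begin{cor}[A safe annulus]\label{cor_safe}
Let $\mu>1+|\lambda|$. Then the gap $\delta:=\varepsilon(\nu-|\alpha|)$ is
positive. If $\bigl||w|-|\alpha|\bigr|<\delta$, then $w\neq1$ and $f^{-1}(w)$
lies inside $\cC'$.
\end{cor}

\begin{proof}
The second line of \eqref{signs} at $z=1$ gives $\delta>0$. Next,
$\varepsilon|w|<\varepsilon|\alpha|+\delta=\varepsilon\nu<\varepsilon$. So
$w\neq1$, and the same line gives $|f^{-1}(w)-\lambda|<\mu$.
\end{proof}

\section{System Model and Problem Statement}\label{sec_model}

\subsection{Actual Plane}
From now on $\mu>1+|\lambda|$, so that the geofence $\cC'$ encloses the orbit
$\cC$. The robot has position $r\in\mathbb{C}$, heading $\theta$, constant
speed $v>0$ and turn-rate input $\omega$:
\begin{equation}\label{dyn}
\dot r=v\ee^{i\theta},\qquad \dot\theta=\omega.
\end{equation}
Its error $e=r+i\ee^{i\theta}$ vanishes exactly when it is on $\cC$ and points
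along the anticlockwise tangent.

\begin{problem}[Geofenced circular motion]\label{prob}
Choose $\omega$ so that $|r(t)-\lambda|<\mu$ for all $t\geq0$ and $e(t)\to0$
as $t\to\infty$.
\end{problem}

As in \cite{SJ}, the problem will be solved for the initial states that
satisfy \eqref{initial} below.

\subsection{Transformed Plane}
Fix either root $\alpha$, and put $\rho=f(r)$ and $\Delta=\beta-\alpha$. Then
\begin{equation}\label{rhodot}
\rho-1=-\frac{\Delta}{r+\beta},\qquad
\dot\rho=\frac{\Delta v\ee^{i\theta}}{(r+\beta)^2}.
\end{equation}
Thus the image of the robot is again a unicycle,
\begin{equation}\label{tdyn}
\dot\rho=s\ee^{i\gamma},\qquad\dot\gamma=\Omega,\qquad
s=\frac{v|\rho-1|^2}{|\Delta|},
\end{equation}
whose heading is given by
\begin{equation}\label{heading}
\ee^{i\gamma}=\sgn(\Delta)\,\frac{r^\ast+\beta}{r+\beta}\,\ee^{i\theta}.
\end{equation}
Its turn rate is $\Omega=\Im(\ddot\rho/\dot\rho)$, so logarithmic
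differentiation of $\dot\rho$ in \eqref{rhodot} gives
\begin{equation}\label{turn}
\omega=\Omega+2v\,\Im\frac{\ee^{i\theta}}{r+\beta}.
\end{equation}
The map $(r,\theta)\mapsto(\rho,\gamma)$ is a diffeomorphism from
$\{r\neq-\beta\}$ onto $\{\rho\neq1\}$. On these sets it identifies
\eqref{dyn} with \eqref{tdyn} whenever the inputs satisfy \eqref{turn}.

\section{Confinement and Convergence in the Transformed Plane}
\label{sec_control}

Following \cite{SJ}, put $\sigma=\varepsilon|\alpha|$ and define
\[
\cE=\rho+i\sigma\ee^{i\gamma},\qquad
\cW=\{(\rho,\gamma)\in\mathbb{C}\times\mathbb{S}^1:|\cE|<\delta\}.
\]
For a smooth gain $k:\cW\to(0,\infty)$, consider the control law
\begin{equation}\label{law}
\Omega=\frac1\sigma\bigl(s+k\langle\rho,\ee^{i\gamma}\rangle\bigr).
\end{equation}
The law of \cite{SJ} is the case $k=\kappa/(\delta^2-|\cE|^2)$ with
$\kappa>0$, so the next result contains \cite[Theorem~4]{SJ}.

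\begin{thm}[Closed loop in the transformed plane]\label{thm_control}
Let $\mu>1+|\lambda|$ and $v>0$. For either root $\alpha$, every solution of
\eqref{tdyn} and \eqref{law} that starts in $\cW$ exists for all $t\geq0$ and
has the following properties.
\begin{enumerate}
\item[(a)] $|\cE|$ is nonincreasing, and
$\bigl||\rho|-|\alpha|\bigr|<\delta$ at all times. Explicitly,
\begin{align*}
2|\alpha|-\nu<|\rho(t)|<\nu&\quad\text{if }\alpha=\alpha_s,\\
\nu<|\rho(t)|<2|\alpha|-\nu&\quad\text{if }\alpha=\alpha_\ell.
\end{align*}
\item[(b)] $\cE(t)\to0$ and $|\rho(t)|\to|\alpha|$ exponentially, at a rate
that may depend on $|\cE(0)|$. For large $t$, the heading $\gamma$ turns
anticlockwise if $\alpha=\alpha_s$ and clockwise if $\alpha=\alpha_\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
View the error in the moving frame:
\[
p+iq:=\cE\ee^{-i\gamma}=\rho\ee^{-i\gamma}+i\sigma .
\]
Then $p=\langle\rho,\ee^{i\gamma}\rangle$, and \eqref{law} says that
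$\sigma\Omega=s+kp$. Differentiation gives
$\dot p+i\dot q=s-i\Omega(p+iq-i\sigma)$, that is,
\begin{equation}\label{osc}
\dot p=-kp+\Omega q,\qquad\dot q=-\Omega p.
\end{equation}

(a) The function $V=|\cE|^2=p^2+q^2$ satisfies $\dot V=-2kp^2\leq0$. The
solution therefore stays in the compact set
$\cK=\{|\cE|\leq|\cE(0)|\}\subset\cW$ and exists for all $t\geq0$. On $\cK$ we
have $\bigl||\rho|-|\alpha|\bigr|\leq|\cE|<\delta$.

(b) By Corollary~\ref{cor_safe}, $\rho\neq1$ on $\cK$. So $s\geq m$ and
$k\geq m$ on $\cK$ for some $m>0$. From \eqref{osc} and $\sigma\Omega=s+kp$,
\[
\frac{d}{dt}(\sigma pq)=sV+p\,[\,kV-2\sigma\Omega p-\sigma kq\,].
\]
Since $k$, $\Omega$ and $V$ are bounded on $\cK$, the bracket has modulus at
most $M\sqrt V$ for a constant $M$. Let
\[
U=LV-\sigma pq,\qquad L=\max\{|\sigma|,\,M^2/(4m^2)\}.
\]
Then $LV/2\leq U\leq3LV/2$. Using
$M|p|\sqrt V\leq\frac m2V+\frac{M^2}{2m}p^2$, we get
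\[
\dot U\leq-2Lmp^2-mV+M|p|\sqrt V\leq-\frac m2V\leq-\frac{m}{3L}U.
\]
Hence $V(t)\leq3V(0)\ee^{-mt/(3L)}$. In particular $kp\to0$, so
$\sigma\Omega=s+kp$ is eventually positive, and then
$\sgn\Omega=\varepsilon$.
\end{proof}

\begin{remark}[Roles of the gain and the speed]
Confinement comes from the monotonicity of $|\cE|$ alone. The gain need not
blow up at the boundary of $\cW$, and it may be constant. Convergence, on the
other hand, uses $s>0$: if $s=p=0$, then \eqref{osc} is at rest for every $q$.
This point is implicit in the invariance argument of \cite{SJ}, and
Corollary~\ref{cor_safe} supplies it here.
\end{remark}

\section{Relating the Two Errors and Solving the Actual Problem}
\label{sec_actual}

It is pointed out in \cite{SJ} that $\cE$ is not $f(e)$. The two errors are
nevertheless simply related.

\begin{lem}[Relationship between $\cE$ and $e$]\label{lem_errors}
For $r\neq-\beta$,
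\begin{equation}\label{errors}
(r+\beta)\,\cE=e+i\alpha\ee^{i\theta}e^\ast .
\end{equation}
\end{lem}

\begin{proof}
Since $\Delta=(1-\alpha^2)/\alpha$, we have $\sigma\sgn(\Delta)=\alpha$. By
\eqref{heading} and $\alpha\beta=1$,
\begin{align*}
(r+\beta)\cE&=r+\alpha+i\alpha(r^\ast+\beta)\ee^{i\theta}\\
&=(r+i\ee^{i\theta})+i\alpha\ee^{i\theta}(r^\ast-i\ee^{-i\theta}).\qedhere
\end{align*}
\end{proof}

In particular, the hypothesis $|\cE(0)|<\delta$ of \cite{SJ} reads
\begin{equation}\label{initial}
|e+i\alpha\ee^{i\theta}e^\ast|<\delta\,|r+\beta|\quad\text{at }t=0.
\end{equation}
Moreover, with $r=|r|\ee^{i\phi}$, formula \eqref{turn} becomes
\[
\omega=\Omega+2\alpha v\,
\frac{\sin\theta+\alpha|r|\sin(\theta-\phi)}{|1+\alpha r|^2},
\]
because $1/(r+\beta)=\alpha(1+\alpha r^\ast)/|1+\alpha r|^2$. This is the input
applied to the robot in \cite{SJ}, so the next result contains
\cite[Theorems~5 and~6]{SJ}.

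\begin{thm}[Closed loop in the actual plane]\label{thm_actual}
Let $\mu>1+|\lambda|$ and $v>0$, and let $\alpha$ be either root of
\eqref{quad}. Apply to \eqref{dyn} the input $\omega$ defined by \eqref{turn}
and \eqref{law}. If \eqref{initial} holds, then the solution exists for all
$t\geq0$, and
\begin{enumerate}
\item[(a)] $|r(t)-\lambda|<\mu$ for all $t\geq0$, and $\omega$ is bounded;
\item[(b)] $e(t)\to0$ and $|r(t)|\to1$ exponentially.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The solution given by Theorem~\ref{thm_control} stays in $\cK$. By
Corollary~\ref{cor_safe}, it avoids $\rho=1$ and pulls back to a solution of
\eqref{dyn} that lies inside $\cC'$ for all $t\geq0$. The input $\omega$ is a
continuous function on $\cK$, hence bounded.

(b) By \eqref{errors}, the triangle inequality and part (a),
\[
\bigl|1-|\alpha|\bigr|\,|e|\leq|r+\beta|\,|\cE|
\leq(\mu+|\lambda+\beta|)\,|\cE|.
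\]
As $|\alpha|\neq1$, Theorem~\ref{thm_control}(b) shows that $e\to0$
exponentially. Finally, $\bigl||r|-1\bigr|\leq|e|$.
\end{proof}

\begin{remark}[Sense of rotation]
If the robot runs anticlockwise on $\cC$, then $e\equiv0$, and \eqref{errors}
gives $\cE\equiv0$. Hence $0=\dot\cE=(s-\sigma\Omega)\ee^{i\gamma}$, and
$\Omega$ has sign $\varepsilon$. The two senses of rotation on the orbit thus
agree for $\alpha_s$ and are opposite for $\alpha_\ell$, as in
\cite[Theorem~3]{SJ}. Since $f$ has real coefficients, complex conjugation
turns each of our statements into its clockwise version, with
$e=r-i\ee^{i\theta}$ and $\sigma=-\varepsilon|\alpha|$.
\end{remark}

\begin{example}[A numerical check]
The simulation in \cite{SJ} uses $\lambda=1/2$, $\mu=\sqrt{5/2}$,
$r(0)=-0.9-0.6653i$ and $\theta(0)=-\pi/3$. For $\alpha=1/2$ we have
$\delta\approx0.132$ and $e(0)\approx-0.034-0.165i$. The right side of
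\eqref{errors} is about $-0.090-0.102i$, and $|r(0)+2|\approx1.286$. So
$|\cE(0)|\approx0.106<\delta$, which is the value reported there.
\end{example}

\section{Conclusion and Further Remarks}\label{sec_end}

The geofencing theorem of Singh and Jain follows from the algebraic identities
\eqref{stewart} and \eqref{errors}, the turn-rate formula \eqref{turn}, and
one estimate for the oscillator \eqref{osc}. The trajectory-constraining and
obstacle-avoidance problems of \cite{SJ} differ only in the sign
$\varepsilon$, so they need no separate treatment. The admissible initial
states are exactly those of \cite{SJ}; we make no claim about states that
violate \eqref{initial}. The alternative expression for $\omega$ and the
explicit signal bounds in \cite[Theorems~7 and~8]{SJ} are not needed for the
main result, and we have not revisited them. It would be interesting to know
whether the multi-agent analysis of \cite{SJ2} can be shortened in the same
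way.

\end{document}
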